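# The Price of Unknown Hyperparameters in Thompson Sampling for CVaR

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Bayesian optimization of the Conditional Value-at-Risk (CVaR) when the Gaussian process (GP) hyperparameters come from a finite candidate set. Margraf et al. (2026) handle this problem by eliminating candidates, and suggest that their framework extends to Thompson sampling. We show that the natural extension cannot match the oracle that knows the hyperparameters.

Our examples have finitely many designs and a periodic Matérn-$\nu$ prior, $\nu>1$, on a $d$-dimensional environment. Oracle Thompson sampling has Bayesian regret $O(\log^3T)$. If $d>2\nu$, adding one candidate whose lengthscale is too long, by any amount, raises the regret to $\widetilde\Theta(T^{(d-2\nu)/(d+2\nu)})$. If every candidate's lengthscale is too short, the regret is $T^{1-o(1)}$. For candidate sets containing the truth, the threshold $d=2\nu$ is exact, and a likelihood-ratio test generically restores the oracle bound.

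## 1 Introduction

Risk-averse Bayesian optimization (BO) looks for a design that remains good under unfavorable environmental conditions. A common criterion is CVaR, the mean loss over the worst $(1-\alpha)$-fraction of environments. The standard algorithms, CV-UCB and CV-TS (Nguyen et al., 2021), are analyzed with a known kernel.

Margraf et al. (2026) remove this assumption for CV-UCB. Their algorithm HE-CV-UCB acts on the most optimistic model in a finite set $\Theta$ and discards models with large accumulated residuals. Its regret bound has the form of the known-kernel bound, multiplied by $|\Theta|$. Two of the directions they leave open are an extension to Thompson sampling, and guarantees that degrade gradually when no candidate is correct.

We show that for Thompson sampling, both oracle performance and gradual degradation fail. The cause is the convexity of CVaR: roughness in a function increases its CVaR. A draw from the correct posterior is exactly as rough as the objective, so this effect cancels. A draw from a slightly wrong posterior has a systematic bias. In high dimension the bias exceeds the random variation on which Thompson sampling relies.

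Write $\rho=(d-2\nu)/(d+2\nu)$. Our **contributions** are the following.

- We determine the sign of the bias and its size, up to logarithmic factors.
- We prove that one slightly too smooth candidate, placed next to the true model, raises the regret from $O(\log^3T)$ to $\widetilde\Theta(T^\rho)$ when $d>2\nu>2$. There is no polynomial loss when $d\le2\nu$.
- When $d>2\nu>2$, we prove that a set of slightly too rough candidates has regret $T/\mathrm{polylog}\,T$, however a candidate is selected.
- We show that replacing the residual test by a likelihood-ratio test removes the first obstruction.

The lower bounds already hold with two designs, and the objective is an ordinary draw from the prior.

## 2 Related Work

**Risk-averse BO and unknown hyperparameters.** Nguyen et al. (2021) bound the Bayesian regret of CV-TS under the correct prior. Elimination by residuals is due to Ziomek et al. (2025), and Margraf et al. (2026) carry it over to CVaR. For risk-neutral objectives, Sandberg and Haghir Chehreghani (2026) combine it with Thompson sampling in PE-GP-TS. The algorithm we analyze is the CVaR version of theirs. These works give upper bounds.

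**Failures of Thompson sampling.** Zhang and Combes (2021) show that Thompson sampling can need exponential time on fixed high-dimensional instances, because its samples concentrate at a pessimistic value. Our nearly linear bound uses a trap of this kind, but holds on average over a prior whose hyperparameters are arbitrarily close to the algorithm's. Phan et al. (2019) obtain linear regret from adversarially chosen approximate posteriors. Simchowitz et al. (2021) bound the cost of a wrong prior through its total variation distance from the true one. That distance is maximal for our priors. Takeno and Iwazaki (2026) prove tail lower bounds for risk-neutral GP Thompson sampling with a known prior.

**Techniques.** The upward bias that independent noise causes in tail risk is familiar from nested simulation (Gordy and Juneja, 2010). Here the error is correlated with the objective, and the bias can have either sign. We use Gaussian interpolation (Slepian, 1962), local nondeterminism (Pitt, 1978), and the counting argument of Agrawal and Goyal (2013). Polylogarithmic Bayesian regret for finitely many arms goes back to Lai (1987). Lemma 1 is a noisy counterpart of the uniformity of greedy interpolation points (Wenzel et al., 2021).

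## 3 CVaR Bayesian Optimization

The designs are $\mathcal X=\{1,\dots,p\}$ with $p\ge2$. The environment $W$ is uniform on the torus $\mathbb R^d/\mathbb Z^d$. Fix $\alpha\in(0,1)$ and put $\tau=1-\alpha$. We minimize
$$F(x)=\mathrm{CVaR}_\alpha[f(x,W)]=\min_{u\in\mathbb R}\big\{u+\tau^{-1}\mathbb E_W(f(x,W)-u)_+\big\}.$$
In round $t$ the learner chooses $(x_t,w_t)$ and observes $y_t=f(x_t,w_t)+\varepsilon_t$. The noise is i.i.d. $\mathcal N(0,\sigma_\varepsilon^2)$ with known $\sigma_\varepsilon>0$.

A candidate $\theta=(a,\ell)$ specifies an output scale and a lengthscale. It models the functions $f(x,\cdot)$ as independent centered GPs with the periodic Matérn kernel
$$K_\theta(w,w')=\sum_{j\in\mathbb Z^d}\lambda_j^\theta e^{2\pi i j\cdot(w-w')},\qquad \lambda^\theta_j=\frac{c_{\nu,d}\,a\,\ell^{-2\nu}}{(2\nu\ell^{-2}+4\pi^2|j|^2)^{s}},\qquad s=\nu+\frac d2 .$$

We work in the Bayesian setting, in which CV-TS and PE-GP-TS were analyzed. The objective is drawn from the model $\theta^\star=(a_\star,\ell_\star)$, and performance is measured by
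$$\mathrm{BR}_T=\mathbb E\sum_{t=1}^T\big(F(x_t)-\min_xF(x)\big).$$

The relevant feature of a candidate is its *roughness ratio*
$$\kappa_\theta=\lim_{|j|\to\infty}\frac{\lambda_j^\theta}{\lambda_j^{\theta^\star}}=\frac{a}{a_\star}\Big(\frac{\ell_\star}{\ell}\Big)^{2\nu}.$$
This is the ratio of the microergodic parameters of spatial statistics (Zhang, 2004). We call $\theta$ *too smooth* if $\kappa_\theta<1$ and *too rough* if $\kappa_\theta>1$.

Positive constants $c,C$ may change from line to line. They depend only on $p,d,\nu,\alpha,\sigma_\varepsilon,\theta^\star$ and $\Theta$. All regret bounds are for sufficiently large $T$.

## 4 Thompson Sampling with Unknown Hyperparameters

### 4.1 The algorithm

Let $\mu^\theta_{t-1}$ and $\sigma^\theta_{t-1}$ be the posterior mean and standard deviation under $\theta$. Starting from $\Theta_0=\Theta$, the algorithm *HE-CV-TS* repeats three steps.

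**Decision.** Draw an independent posterior sample $\tilde f_t^\theta$ for each $\theta\in\Theta_{t-1}$, and choose
$$(x_t,\theta_t)\in\arg\min_{(x,\theta)\in\mathcal X\times\Theta_{t-1}}\mathrm{CVaR}_\alpha[\tilde f_t^\theta(x,W)].$$
We call these sampled CVaR values *scores*.

**Lacing value.** Query $w_t\in\arg\max_w\max_{\theta\in\Theta}\sigma_{t-1}^\theta(x_t,w)$, with a fixed tie-breaking rule. For one candidate, this is the rule of Margraf et al.

**Elimination.** Let $I_t=\{i\le t:\theta_i=\theta_t\}$. Unless it is the last survivor, remove $\theta_t$ if
$$\Big|\sum_{i\in I_t}\big(y_i-\mu_{i-1}^{\theta_t}(x_i,w_i)\big)\Big|>\sqrt{\xi_t|I_t|}+\sum_{i\in I_t}\beta_i^{\theta_t}\sigma_{i-1}^{\theta_t}(x_i,w_i).\tag{1}$$

We assume $\xi_t\ge C_0\log T$ and $\beta_t^\theta\ge\sqrt{C_0\log T}$ for a large constant $C_0$. The parameters of Margraf et al. satisfy this when their failure probability is a small enough power of $1/T$, as is usual for bounds in expectation.

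### 4.2 The bias of a score

Posterior variances do not depend on the observed values. Every design is therefore queried along the same deterministic sequence $z_1,z_2,\dots$ of environments. Let $\Sigma_n^\theta$ be the posterior covariance at a design that has been queried $n$ times. We identify kernels with operators on $L^2$ and write $\|\cdot\|$ for the operator norm.

Two scales govern the problem:
$$v_n=(n+1)^{-\nu/s},\qquad \omega_n=(n+1)^{-1/2},\qquad v_n/\omega_n=(n+1)^{\rho/2}.$$

**Lemma 1 (Lacing geometry).** *For all $\theta\in\Theta$, $n\ge0$ and $w$, we have $cv_n\le\Sigma_n^\theta(w,w)\le Cv_n$ and $\|\Sigma_n^\theta\|\le C\omega_n^2$.*

Fix one design, with objective $f$ and risk $F$. Let $\tilde f$ be a posterior draw under $\theta$ after $n$ queries, and let $S$ be its score. Probabilities and covariances below are over the objective, the noise and the draw.

**Lemma 2 (Excess variance).** *Let $D=\mathrm{Cov}(\tilde f-f,f)$ and $\Gamma=\mathrm{Cov}(\tilde f)-\mathrm{Cov}(f)$. Then $\|D\|+\|\Gamma\|\le C\omega_n^2$ and $|\Gamma(w,w)|\le Cv_n$. If $\kappa_\theta\neq1$ and $n\ge C$, then for all $w$,*
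$$\operatorname{sgn}(\kappa_\theta-1)\,\Gamma(w,w)\ge cv_n .$$

The next lemma turns this statement about variances into one about individual draws.

**Lemma 3 (Score bias).** *Let $t\ge3$ and $0\le n\le t$. Put $N_t=\lceil(C_1\log t)^{3/\rho}\rceil$ when $\rho>0$, where $C_1$ is a large constant. With probability at least $1-Ct^{-9}$:*

*(a) If $\theta=\theta^\star$, then $|S-F|\le C\omega_n\sqrt{\log t}$.*

*(b) For every $\theta$, $|S-F|\le C(v_n+\omega_n)\log t$.*

*(c) If $d>2\nu>2$, $\kappa_\theta\ne1$ and $n\ge N_t$, then $\operatorname{sgn}(\kappa_\theta-1)(S-F)\ge cv_n/\sqrt{\log t}$.*

In case (c), a too smooth candidate gives rarely queried designs a bonus, which causes excess exploration. A too rough candidate gives them a penalty, which keeps them rarely queried.

### 4.3 Regret bounds

**Theorem 4 (Lower bounds).** *Let $d>2\nu>2$.*

*(i) If some candidate is too smooth, then, whether or not $\theta^\star\in\Theta$,*
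$$\mathrm{BR}_T\ge c\,T^{\rho}/(\log T)^{2+d/\nu}.$$

*(ii) If every candidate is too rough, then*
$$\mathrm{BR}_T\ge c\,T/(\log T)^{3/\rho}.$$
*Part (ii) holds for every rule that selects $\theta_t\in\Theta$, including maximum likelihood, provided $x_t$ minimizes the score under $\theta_t$.*

The next theorem supplies the oracle benchmark and shows that the exponent in (i) is exact.

**Theorem 5 (Upper bounds).** *Let $d\ge1$ and $\nu>0$. If $\Theta=\{\theta^\star\}$, then $\mathrm{BR}_T\le C\log^3T$. If $\theta^\star\in\Theta$, then*
$$\mathrm{BR}_T\le C(1+T^\rho)\log^3T.$$

For example, take $d=10$ and $\nu=3/2$, values that both occur in the experiments of Margraf et al. With the correct output scale, the theorems give:

| Candidate lengthscales | Bayesian regret |
|---|---|
| $\{\ell_\star\}$ | $O(\log^3T)$ |
| $\{\ell_\star,\ 1.01\,\ell_\star\}$ | $\widetilde\Theta(T^{7/13})$ |
| $\{0.99\,\ell_\star\}$ | $T^{1-o(1)}$ |

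Thus no function of $|\Theta|$ bounds the ratio to the oracle's regret, even up to logarithmic factors. The regret exponent is also discontinuous at the true hyperparameters.

Test (1) misses the harmful candidate because its confidence bands are valid. Its error lies in how much fine-scale variance it predicts, and the likelihood detects this.

**Theorem 6 (Likelihood elimination).** *Let $d>2\nu$ and $\theta^\star\in\Theta$, and suppose $\kappa_\theta\ne1$ for all other candidates. In place of (1), remove every candidate whose marginal likelihood is below $T^{-2}$ times the largest among the survivors. Then $\mathrm{BR}_T\le C\log^3T$.*

Appendix A.8 adds two comparisons. If CVaR is replaced by the mean, every candidate set containing the truth gives regret $O(\log^3T)$. And CV-UCB has regret $\Omega(T^{d/(d+2\nu)})$ on these instances, even with the true kernel.

## 5 Conclusion

Hyperparameter elimination for CVaR depends on the acquisition rule it is paired with. Confidence bounds only need a surrogate that covers the objective. Thompson sampling in dimension $d>2\nu>2$ also needs the surrogate to match its roughness, which residual tests do not check.

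**Limitations and future work.** Our results concern the Bayesian regret of Thompson sampling and do not contradict the frequentist theorem for HE-CV-UCB. They are asymptotic, and the constants deteriorate as $\kappa_\theta\to1$.

The proofs use independent designs, a continuous periodic environment, and environmental queries chosen by variance alone. They do not cover a fixed finite scenario set, or the mean-disagreement term in the multi-candidate lacing rule of Margraf et al. Lower bounds for $\nu\le1$ remain open, as does the rate without a correct candidate when $d\le2\nu$.

# Appendix

## A Proofs

We first prove the three lemmas, then collect facts shared by the regret bounds, and finally prove the theorems.

### A.1 Proof of Lemma 1

Define
$$\|g\|_{H^s}^2=\sum_j(1+|j|^{2s})|\hat g(j)|^2,\qquad \|g\|_{(n)}^2=\|g\|_{H^s}^2+\sum_{i\le n}g(z_i)^2 .$$
The squared RKHS norm of $\Sigma_n^\theta$ is $\|g\|_{K_\theta}^2+\sigma_\varepsilon^{-2}\sum_{i\le n}g(z_i)^2$. This is within constant factors of $\|g\|_{(n)}^2$. Hence $\Sigma_n^\theta(w,w)$ is within constant factors of
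$$V_n(w)=\sup\{g(w)^2:\|g\|_{(n)}\le1\},$$
the posterior variance for the kernel of $H^s$ with unit noise. The maximum $\bar V_n=\max_wV_n(w)$ is non-increasing, and the lacing rule gives $V_n(z_{n+1})\ge c\bar V_n$.

Put $h_n=(n+1)^{-1/(2s)}$, so that $v_n=h_n^{2\nu}$ and $v_nh_n^d=\omega_n^2$. For $0<r\le1$, let $\psi_r$ be a rescaled smooth bump with values in $[0,1]$, with $\psi_r(0)=1$, and supported in the ball of radius $r/4$. It satisfies $\|\psi_r\|_2^2\le Cr^d$ and $\|\psi_r\|_{H^s}^2\le Cr^{-2\nu}$.

**Step 1: The largest variance.** Let $\mathbf K$ be the Gram matrix of the $H^s$ kernel at $z_1,\dots,z_n$. The $J$ lowest frequencies contribute rank at most $J$. The others contribute a positive semidefinite matrix of trace at most $CnJ^{-2\nu/d}$. So the $2J$-th eigenvalue of $\mathbf K$ is at most $CnJ^{-2s/d}$, and the first is at most $Cn$. It follows that
$$cn\bar V_n\le\sum_{i\le n}\log(1+V_{i-1}(z_i))=\log\det(I+\mathbf K)\le\sum_{J\ge1}\log(1+CnJ^{-2s/d})\le Cn^{d/(2s)}.$$
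Thus $\bar V_n\le Cv_n$.

Conversely, take $ch_n^{-d}$ disjoint balls of radius $h_n/4$. One contains at most $C/v_n$ of the first $n$ queries. The bump on it has $\|\cdot\|_{(n)}^2\le C/v_n$, so $\bar V_n\ge cv_n$.

**Step 2: The operator norm.** Step 1 gives $g(y)^2\le Cv_n\|g\,\psi_r(\cdot-y)\|_{(n)}^2$ for every $y$. By Parseval's identity in $y$,
$$\int\|g\,\psi_r(\cdot-y)\|_{H^s}^2\,dy=\sum_{j,l}(1+|j+l|^{2s})|\hat g(j)|^2|\hat\psi_r(l)|^2\le Cr^d\|g\|_{H^s}^2+Cr^{-2\nu}\|g\|_2^2 .$$
Integrating the pointwise bound therefore yields
$$\|g\|_2^2\le Cv_nr^d\|g\|_{(n)}^2+Cv_nr^{-2\nu}\|g\|_2^2.$$
Take $r$ to be a large constant multiple of $h_n$ and absorb the last term. This gives $\|g\|_2^2\le C\omega_n^2\|g\|_{(n)}^2$, which is the claim about $\|\Sigma_n^\theta\|$. The finitely many $n$ with $r>1$ only affect $C$. We record the consequence
$$\sum_j(n+1+|j|^{2s})|\hat g(j)|^2\le C\|g\|_{(n)}^2.\tag{2}$$

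**Step 3: The smallest variance.** Let $b=\min(\nu,1)$ and $\iota\in(0,1)$. If $\|g\|_{(i)}\le1$ and $|w-w'|\le\iota h_i$, then (2) and Cauchy–Schwarz give
$$|g(w)-g(w')|^2\le C\sum_j\frac{(\iota h_i|j|)^b}{i+1+|j|^{2s}}\le C\iota^bv_i .$$
Suppose a ball of radius $\iota h_n/4$ contains $m+1\ge2$ of the first $n$ queries, the last being $z_{i+1}$. Any $g$ with $\|g\|_{(i)}\le1$ has $g^2\le1/m$ at one of the earlier ones. Hence
$$cv_i\le V_i(z_{i+1})\le2/m+C\iota^bv_i.$$
For a small constant $\iota$, this forces $m\le C/v_i\le C/v_n$. The bump $\psi_{\iota h_n}(\cdot-w)$ now shows that $V_n(w)\ge cv_n$ for every $w$. ∎

### A.2 Proof of Lemma 2

Write $K=K_{\theta^\star}$, $K'=K_\theta$ and $\Sigma=\Sigma_n^\theta$, and let $\mu$ be the posterior mean under $\theta$. Let $Ag$ be the posterior mean that $\theta$ would compute from the data $g(z_1),\dots,g(z_n)$, and put $R=I-A$. For a kernel $Q$, the product $AQ$ applies $A$ to its first argument, and $QA^*$ to its second. The formula for the posterior covariance reads $RK'=\Sigma$.

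**Step 1: Covariances.** We have $\tilde f=Af+Z$, where $Z$ collects the noise and the posterior draw and is independent of $f$. If $f$ had covariance $K'$, then $\tilde f$ would have covariance $K'$ and $f-\mu$ would have covariance $\Sigma$. Therefore
$$\mathrm{Cov}(\tilde f)=AKA^*+(K'-AK'A^*),\qquad \mathrm{Cov}(f-\mu)=RKR^*+(\Sigma-RK'R^*),$$
and both bracketed terms are positive semidefinite. Since $cK'\preceq K\preceq CK'$,
$$cK\preceq\mathrm{Cov}(\tilde f)\preceq CK,\qquad \mathrm{Cov}(f-\mu)\preceq C\Sigma.\tag{3}$$

**Step 2: Operator norms.** Write $K'-K=K'M$, where $M$ is the bounded Fourier multiplier with symbol $M_j=1-\lambda_j^{\theta^\star}/\lambda_j^\theta$. Then
$$D=-RK=-\Sigma(I-M),\qquad \Gamma=\Sigma M+M\Sigma-R(K'M)R^*.$$
Also $\pm R(K'M)R^*\preceq C\,RK'R^*\preceq C\Sigma$. Lemma 1 now bounds both norms.

**Step 3: The diagonal.** Let $g=\Sigma(\cdot,w)$, so that $\|g\|_{(n)}^2\le C\Sigma(w,w)\le Cv_n$. Then
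$$\Gamma(w,w)=2(Mg)(w)-\sum_jM_j|\hat g(j)|^2/\lambda_j^\theta .$$
Split $M_j=(1-1/\kappa_\theta)+m_j$, where $m_j\to0$. The constant part contributes
$$(1-1/\kappa_\theta)\big[2\Sigma(w,w)-(RK'R^*)(w,w)\big].$$
The bracket lies between $\Sigma(w,w)$ and $2\Sigma(w,w)$. By (2), the remaining part is at most
$$C\Big(v_n\sum_j\frac{m_j^2}{n+1+|j|^{2s}}\Big)^{1/2}+Cv_n\sup_j\frac{|m_j|(1+|j|^{2s})}{n+1+|j|^{2s}}$$
in absolute value. This is $o(v_n)$ uniformly in $w$, because $m_j\to0$, $\sum_j(n+1+|j|^{2s})^{-1}\le Cv_n$ and $1/n=o(v_n)$. Lemma 1 completes the proof. ∎

### A.3 Proof of Lemma 3

For (a), condition on the data. Then $f$ and $\tilde f$ are independent with the same Gaussian law. CVaR is $\tau^{-1}$-Lipschitz in $L^2$, so Gaussian concentration and Lemma 1 give the claim.

For (b) and (c), write $\omega=\omega_n$ and $K=K_{\theta^\star}$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function.

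**Step 1: Smoothing.** Define $\Psi(g)=\mathrm{CVaR}_\alpha[g(W)+\omega\zeta]$, with $\zeta$ an independent standard normal. It differs from $\mathrm{CVaR}_\alpha[g(W)]$ by at most $C\omega$. The minimizing threshold $u_g$ is the unique solution of $\int\Phi((g-u_g)/\omega)=\tau$. Put
$$q_g=\tau^{-1}\Phi\Big(\frac{g-u_g}{\omega}\Big),\qquad \pi_g=\omega^{-1}\varphi\Big(\frac{g-u_g}{\omega}\Big),\qquad L(g)=\int\pi_g .$$
Implicit differentiation shows that $\Psi$ has gradient $q_g$, and that its Hessian pairs with $\Gamma$ as
$$\tfrac12\langle\nabla^2\Psi(g),\Gamma\rangle=H(g)-\frac{\langle\pi_g,\Gamma\pi_g\rangle}{2\tau L(g)},\qquad H(g)=\frac1{2\tau}\int\pi_g(w)\Gamma(w,w)\,dw .$$
The subtracted term is at most $C\|\Gamma\|\,\|\pi_g\|_\infty\le C\omega$ in absolute value.

**Step 2: Interpolation.** Let $f_0$ be an independent copy of $f$. For $r\in[0,1]$, set
$$(X_r,Y_r)=\sqrt{1-r}\,(f_0,f_0)+\sqrt r\,(f,\tilde f).$$
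We claim that for any sign $e\in\{-1,1\}$ and any $b\ge-1$,
$$\sup_r\mathbb P\big(eH(Y_r)>b\big)\le Ct^{-10}\quad\Longrightarrow\quad\mathbb P\big(e(S-F)>b+C\omega\log t\big)\le Ct^{-9}.\tag{4}$$

Let $\chi(y)=(1+t^9\exp(-y/\omega))^{-1}$. It satisfies $0<\chi'\le1/\omega$ and $|\chi''|\le\chi'/\omega$. For a large constant $C_2$, put
$$U_r=e\big(\Psi(Y_r)-\Psi(X_r)\big)-(b+C_2\omega)r.$$
Along the path, the covariance of $X_r$ is constant, that of $Y_r$ has derivative $\Gamma$, and the cross-covariance has derivative $D$. Gaussian integration by parts gives
$$\frac{d}{dr}\mathbb E\chi(U_r)=\mathbb E\Big[\chi'(U_r)\Big(\tfrac e2\langle\nabla^2\Psi(Y_r),\Gamma\rangle-b-C_2\omega\Big)+\chi''(U_r)\Big(\tfrac12\langle q_{Y_r},\Gamma q_{Y_r}\rangle-\langle q_{Y_r},Dq_{X_r}\rangle\Big)\Big].$$
To justify the formula, apply its finite-dimensional version to Fejér means and pass to the limit. The paths and covariance kernels are continuous, and the first two derivatives of $\Psi$ are bounded and continuous.

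By Lemma 2, the factor multiplying $\chi''$ is at most $C\omega^2$ in absolute value. The term $C_2\omega$ therefore absorbs its contribution and the error in Step 1. Since $|H|\le C/\omega$,
$$\frac d{dr}\mathbb E\chi(U_r)\le\omega^{-1}\,\mathbb E\big(eH(Y_r)-b\big)_+\le C\omega^{-2}t^{-10}\le Ct^{-9}.$$
Finally, $\chi(U_0)=\chi(0)\le t^{-9}$, and $\chi(y)\ge1/2$ for $y\ge9\omega\log t$. Markov's inequality proves (4).

It remains to bound $L(Y_r)$ from both sides. By (3), $cK\preceq\mathrm{Cov}(Y_r)\preceq CK$.

**Step 3: Proof of (c).** There is $c>0$ such that $|\Phi(y)-\tau|+\varphi(y)\ge c$ for all real $y$. Substitute $y=(g-u_g)/\omega$ and integrate. The $L^1$ Poincaré inequality on the torus gives
$$c\le C\int\big|\nabla\Phi((g-u_g)/\omega)\big|+\omega L(g)\le\big(C\|\nabla g\|_\infty+1\big)L(g).$$

Since $\nu>1$, a GP with covariance $K$ has $C^1$ paths. Anderson's inequality and Fernique's theorem give $\|\nabla Y_r\|_\infty\le C\sqrt{\log t}$ with probability at least $1-t^{-10}$. On that event, Lemma 2 yields
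$$\operatorname{sgn}(\kappa_\theta-1)H(Y_r)\ge cv_n/\sqrt{\log t}.$$
Apply (4) with $e=-\operatorname{sgn}(\kappa_\theta-1)$ and $b=-cv_n/\sqrt{\log t}$. For $n\ge N_t$ we have $v_n/\omega\ge(C_1\log t)^{3/2}$. So the error $C\omega\log t$ is at most $|b|/2$, which proves (c).

**Step 4: Proof of (b).** Write $Y=Y_r$. Testing against the bumps of A.1 shows that
$$\mathrm{Var}\big(Y(w_k)\mid Y(w_1),\dots,Y(w_{k-1})\big)\ge c\min_{i<k}|w_k-w_i|^{2\nu}.$$
For fixed $u$, let $L_u=\int\omega^{-1}\varphi((Y-u)/\omega)$. Expand $\mathbb EL_u^k$ as a $k$-fold integral. For $k\ge2$, the conditional mean of the last factor given $Y(w_1),\dots,Y(w_{k-1})$ is at most $C\sum_{i<k}\min(\omega^{-1},|w_k-w_i|^{-\nu})$. Also $\mathbb EL_u\le C$. By induction,
$$\mathbb EL_u^k\le k!\,(CJ)^k,\qquad J=\int\min(\omega^{-1},|w|^{-\nu})\,dw\ge c .$$
Hence $L_u\le CJ\log t$ with probability at least $1-t^{-12}$.

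The map $u\mapsto L_u$ is $2t$-Lipschitz. Moreover, $|u_Y|\le\|Y\|_\infty+C\le Ct$ with probability at least $1-t^{-10}$. A union bound over a grid of spacing $1/t$ gives $|H(Y)|\le Cv_nJ\log t$ with probability at least $1-Ct^{-10}$.

If $d>2\nu$, then $J\le C$. If $d\le2\nu$, then $d/s\le1$, and
$$J\le\omega^{d/s-1}\int|w|^{-\nu d/s}\,dw\le C\omega^{d/s-1}=C\omega/v_n.$$
In both cases $v_nJ\le C(v_n+\omega)$. Applying (4) with both signs proves (b). ∎

### A.4 Common setup for the regret bounds

**Generating the randomness in advance.** For each design $x$, generate its objective, its sequence of noises, and an independent centered draw with covariance $\Sigma^\theta_n$ for every $(t,n,\theta)$. Let $S_{t,n}^\theta(x)$ be the score that $x$ receives under $\theta$ in round $t$ if it has been queried $n$ times. Variables belonging to different designs are independent.

Let $\mathcal G$ be the event that the conclusions of Lemma 3, with parameter $T$, hold for all scores with $t,n\le T$. Then $\mathbb P(\mathcal G^c)\le CT^{-7}$. By Cauchy–Schwarz, any event of probability $O(T^{-2})$ contributes $O(1)$ to $\mathrm{BR}_T$.

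**Test (1) almost never fires.** Each residual is a noise term plus a prediction error. By (3), all $p|\Theta|T$ possible prediction errors are at most $\sqrt{C_0\log T}$ posterior standard deviations, with probability $1-O(T^{-2})$.

The noises of the rounds that select a given $\theta$ form an i.i.d. sequence, because selection precedes observation. With probability $1-O(T^{-2})$, each partial sum of $m\le T$ of them is at most $\sqrt{C_0m\log T}$ in absolute value. On these two events (1) never holds. In Theorems 4(i) and 5 we may therefore switch elimination off, at a cost of $O(1)$. We then write $S_t(x)$ for the smallest score of $x$ in round $t$.

**Near ties.** The constant Fourier mode of $f(x,\cdot)$ is an independent normal variable that enters $F(x)$ additively. So the $F(x)$ are i.i.d. with a bounded, continuous, positive density. For $0<\Delta\le1$, define
$$\mathcal A_\Delta=\{\Delta\le F(2)-F(1)\le2\Delta,\ \ F(x)\ge F(2)\text{ for all }x\ge3\}.$$
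For every event $E$ determined by the variables of a single design,
$$\mathbb P(\mathcal A_\Delta)\ge c\Delta,\qquad \mathbb P(\mathcal A_\Delta\cap E)\le C\Delta\,\mathbb P(E).\tag{5}$$
For the second bound, integrate first over one of $F(1),F(2)$ that does not belong to that design.

### A.5 Proof of Theorem 4

**Part (i).** Take $\Delta=v_T$ and $T'=T/(\log T)^{2+d/\nu}$. Since $\Delta^2T\ge cT^\rho$, it suffices to prove $\mathrm{BR}_T\ge c\Delta^2T'$. Let $\mathcal B$ be the event that, within the horizon, design 1 receives its $\lceil T/2\rceil$-th query while design 2 has had fewer than $N_T$.

**Step 1: Outside $\mathcal B$, the algorithm explores too much.** Work on $(\mathcal A_\Delta\cap\mathcal G)\setminus\mathcal B$. If design 1 receives fewer than $T/2$ queries, the regret is at least $\Delta T/2$.

Otherwise, consider the round $t$ of its $\lceil T/2\rceil$-th query. Design 2 has then had $n\ge N_T$ queries. Apply Lemma 3(b) to design 1, and Lemma 3(c) to design 2 and a too smooth candidate:
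$$F(1)-Cv_T\log T\le S_t(1)\le S_t(2)\le F(1)+2v_T-cv_n/\sqrt{\log T}.$$
Hence $v_n\le Cv_T\log^{3/2}T$, which implies $n\ge T'$. The regret is at least $\Delta T'$. By (5), this proves the claim unless $\mathbb P(\mathcal A_\Delta\cap\mathcal B)\ge\frac12\mathbb P(\mathcal A_\Delta)$.

**Step 2: On $\mathcal B$, the algorithm commits too early.** Suppose $E=\mathcal A_\Delta\cap\mathcal B$ has probability at least $c\Delta$. Subtract $3\Delta$ from $f(2,\cdot)$ and add $3\Delta$ to the first $N_T$ noises of design 2. Those observations are unchanged, so the shifted event $E'$ is contained in $\mathcal B$. On $E'$ we have $F(1)-F(2)\ge\Delta$, so the regret is at least $\Delta T/2$.

The shift has squared Cameron–Martin norm
$$9\Delta^2\big(1/\lambda_0^{\theta^\star}+N_T/\sigma_\varepsilon^2\big)\le1/\log T.$$
With $m=\log T$, its likelihood ratio therefore has $L^m$ norm at most $\exp(1/2)$. Hölder's inequality gives $\mathbb P(E)\le C\,\mathbb P(E')^{1-1/m}$. Since $\mathbb P(E)\ge1/T$, it follows that $\mathbb P(E')\ge c\,\mathbb P(E)\ge c\Delta$. Thus $\mathrm{BR}_T\ge c\Delta^2T$, which proves (i).

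**Part (ii).** Let $b_t=cv_{N_t}/\sqrt{\log t}$ be the bound of Lemma 3(c) at $n=N_t$. It is non-increasing, and $b_t^2$ has order $(\log t)^{2-3/\rho}$. Take $\Delta=b_T/4$, and let $t_0$ be a large constant. We show that, with probability at least $c\Delta$, the event $\mathcal A_\Delta$ holds and the algorithm locks onto design 2.

**Step 1: Typical scores.** Require, for all $t>t_0$ and all $\theta$,
$$S^\theta_{t,N_t}(x)\ge F(x)+b_t\quad(x\ne2),\qquad S^\theta_{t,n}(2)\le F(2)+b_t/4\quad(t/2\le n\le t).\tag{6}$$
By Lemma 3, each requirement fails with probability at most $Ct^{-9}$. Each involves a single design. By (5), the probability that $\mathcal A_\Delta$ holds and (6) fails is at most $C\Delta/t_0$.

**Step 2: An early lead.** Let $\mathcal L$ be the event that $S^\theta_{t,t-1}(2)<S^\theta_{t,0}(x)$ for all $t\le t_0$, all $x\neq2$ and all $\theta$. On $\mathcal L$, the first $t_0$ queries go to design 2.

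Condition on everything except the draws of the first $t_0$ rounds. The scores in $\mathcal L$ are then independent. Each has full support, because constants belong to the posterior RKHS. So $\mathcal L$ has a conditional probability $Q>0$. This depends only on the first $t_0$ observations of design 2, and not on $T$.

Choose $c_0>0$ with $\mathbb P(Q<c_0)\le1/t_0$. Neither $\mathcal A_\Delta$ nor (6) involves the early draws. Using (5) again and taking $t_0$ large,
$$\mathbb P\big(\mathcal A_\Delta\cap\mathcal L\cap\{(6)\text{ holds}\}\big)\ge c_0(c-C/t_0)\Delta\ge c'\Delta .$$

**Step 3: The lead persists.** On this event, we claim that every $x\ne2$ has had at most $N_t$ queries after round $t$, for $t_0\le t\le T$. This holds at $t_0$. Assume it at $t-1$. Then design 2 has had at least $t-1-pN_t\ge t/2$ queries. If some $x\ne2$ has had exactly $N_t$, then under every candidate its score is at least
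$$F(1)+b_t\ge F(2)+b_t/2.$$
By (6), this exceeds the score of design 2. So $x$ is not chosen, whichever candidate is selected, and the claim follows.

Design 2 is thus queried at least $T/2$ times, and $\mathrm{BR}_T\ge c\Delta^2T\ge cT/(\log T)^{3/\rho}$. ∎

### A.6 Proof of Theorem 5

Fix designs $x\ne y$ and put $\Delta=(F(y)-F(x))_+$. Let $U$ count the rounds that query $y$ with $S_t(y)\le F(x)+\Delta/2$. Let $V$ count the other rounds that query $y$. Summing $\mathbb E[\Delta(U+V)]$ over all pairs bounds the regret.

Since $F(y)$ has a bounded density, for every $b>0$,
$$\mathbb E\big[\Delta\mathbf 1\{\Delta\le2b\}\mid\text{variables of design }x\big]\le Cb^2.\tag{7}$$

**Step 1: Rounds in which $y$ looks too good.** Let $b_n=C(v_n+\omega_n)\log T$. On $\mathcal G$, the $(n+1)$-th query of $y$ can count towards $U$ only if $\Delta\le2b_n$. By (7),
$$\mathbb E[\Delta U]\le C\sum_{n<T}b_n^2+C\le C(1+T^\rho)\log^3T.$$
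If $\Theta=\{\theta^\star\}$, we may use $b_n^\star=C\omega_n\sqrt{\log T}$ instead and obtain $C\log^2T$.

**Step 2: Rounds in which $x$ looks too bad.** Condition on the objective and all noises, and call this information $\mathcal E$. Set
$$q_n=\mathbb P\big(S_{t,n}^{\theta^\star}(x)\le F(x)+\Delta/2\mid\mathcal E\big).$$
Consider a round in which $x$ has had $n$ queries. Given $\mathcal E$ and the past, let $P$ be the probability that all other designs score above $F(x)+\Delta/2$. The round counts towards $V$ with probability at most $(1-q_n)P$. It queries $x$ with probability at least $q_nP$. Since $x$ is queried at most once at each count,
$$\mathbb E[V\mid\mathcal E]\le\sum_{n<T}\min(T,\,1/q_n-1).$$

For $\Delta>2b_n^\star$, bound the $n$-th term by $2T(1-q_n)$. By Lemma 3(a) and Cauchy–Schwarz, these cases contribute $O(1)$ to $\mathbb E[\Delta V]$.

For $\Delta\le2b_n^\star$, use $q_n\ge q_n^0$. Here $q_n^0$ is the true posterior distribution function of $F(x)$ after $n$ observations, evaluated at $F(x)$. It satisfies $\mathbb P(q_n^0\le u)\le u$, so $\mathbb E\min(T,1/q_n^0)\le1+\log T$. It depends only on design $x$. Hence (7) gives
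$$\mathbb E[\Delta V]\le C\log T\sum_{n<T}(b_n^\star)^2+C\le C\log^3T.\qquad∎$$

### A.7 Proof of Theorem 6

Each likelihood ratio against $\theta^\star$ is a nonnegative martingale. By Ville's inequality, $\theta^\star$ survives with probability at least $1-|\Theta|T^{-2}$. Fix $\theta\ne\theta^\star$, and let $\Lambda_{x,n}$ be its likelihood ratio against $\theta^\star$ on the first $n$ observations of design $x$.

**Step 1: The ratio decays.** Let $\mathbf K$ and $\mathbf K'$ be the Gram matrices of $\theta^\star$ and $\theta$ at $z_1,\dots,z_n$. For large $n$, (2) shows that every trigonometric polynomial $g$ of degree at most $c/h_n$ satisfies $\|g\|_{H^s}^2\le\frac12\|g\|_{(n)}^2$. Equivalently, $\sum_ig(z_i)^2\ge\|g\|_{H^s}^2$. So $\mathbf K$ has at least $ch_n^{-d}$ eigenvalues above a positive constant.

Put $e=\operatorname{sgn}(\kappa_\theta-1)$. For all but $C$ frequencies, $e(\lambda_j^\theta-\lambda_j^{\theta^\star})\ge c\lambda_j^{\theta^\star}$. Restrict the span of those eigenvectors to the vectors that annihilate the exceptional frequencies. This leaves a subspace of dimension at least $ch_n^{-d}-C$ on which, as quadratic forms,
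$$e(\mathbf K'-\mathbf K)\ge c(\mathbf K+\sigma_\varepsilon^2I).$$
Let $r_i$ be the eigenvalues of $\mathbf K'+\sigma_\varepsilon^2I$ relative to $\mathbf K+\sigma_\varepsilon^2I$. By the min-max principle, at least $ch_n^{-d}-C$ of them are bounded away from 1. The formula for the Hellinger affinity of Gaussians gives
$$\mathbb E\sqrt{\Lambda_{x,n}}=\prod_i\Big(\frac{2\sqrt{r_i}}{1+r_i}\Big)^{1/2}\le C\exp\big(-cn^{d/(2s)}\big).$$

**Step 2: Only the truth survives.** Let $n_1=\lceil\log^2T\rceil$, and note that $d/(2s)>1/2$. By Markov's inequality, with probability $1-O(T^{-2})$, we have $\Lambda_{x,n}\le T^3$ for all $x$ and $n\le T$, and $\Lambda_{x,n}\le T^{-3p}$ whenever $n_1\le n\le T$.

After $pn_1$ rounds, some design has had at least $n_1$ queries. The total likelihood ratio is then at most $T^{-3}$, so $\theta$ has been removed.

Outside an event of probability $O(T^{-2})$, the algorithm thus agrees with one that uses only $\theta^\star$ after round $pn_1$. The early rounds cost $O(\log^2T)$. The singleton argument of A.6 bounds the later rounds, since it does not depend on the earlier choices of design. ∎

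### A.8 Two comparisons

**Remark 7 (The mean).** If CVaR is replaced by the mean, then $S-F$ is a centered Gaussian. By (3) and Lemma 1, its variance is at most $C\omega_n^2$ for every candidate. So A.6 applies with $b_n^\star$ in place of $b_n$ and gives $O(\log^3T)$ whenever $\theta^\star\in\Theta$.

The same bound holds for a single candidate with $\ell=\ell_\star$ and $a>a_\star$, which for CVaR falls under Theorem 4(ii). In that case, the candidate's $q_n^0$ equals $\Phi(Z)$ with $Z$ centered normal of variance at most 1. Hence $\mathbb P(q_n^0\le u)\le2u$, which suffices for A.6.

**Remark 8 (CV-UCB).** Run CV-UCB with the true kernel and $\beta_t\ge\sqrt{C_0\log T}$. With probability $1-O(T^{-2})$, all posterior means satisfy $\|f-\mu\|_2\le C\sqrt{v_n\log T}$. By Lemma 1, the lower confidence bound of a design with $n$ queries then lies between $F-C\beta_t\sqrt{v_n}$ and $F-c\beta_t\sqrt{v_n}$.

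Take $\Delta=\sqrt{v_T}$. On $\mathcal A_\Delta$, design 1 can receive its $\lceil T/2\rceil$-th query only after design 2 has had $cT$ queries. By (5), $\mathrm{BR}_T\ge cTv_T\ge cT^{d/(d+2\nu)}$.
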